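# On the Exact Optimality of Compressed Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

*Compressed Counting (CC)* estimates frequency moments and entropies of a non-negative data stream from $k$ maximally-skewed stable projections. At $\alpha=0.5$, its optimal power estimator is known to use these particular projections efficiently. We compare CC with all possible algorithms.

We prove that estimating the Rényi entropy of any order $\alpha\ge 0.5$ from $k$ projections, even adaptive ones, is at least as hard as estimating the log-variance of a normal distribution from $k$ samples. The bound extends to frequency moments and to arbitrary streaming algorithms with $k$ words of memory. It loses no constant factor. At $\alpha=0.5$, CC is **exactly minimax** for every $k$, and its memory is optimal **including the leading constant**. The same holds at $\alpha=2$. For $0.5<\alpha<1$ and for Shannon entropy, no algorithm reduces the asymptotic sample size of CC by more than one third.

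## 1 Introduction

Network monitors and databases must summarize count vectors that are too long to store and that change with every record. Compressed Counting [13] does this with a few counters. Li [14] introduced its optimal power estimator, showed that it is asymptotically efficient at $\alpha=0.5$, and asked for the true sample complexity. His experiments still needed many samples for high accuracy, and he saw room for substantial improvement. We study how much room there is when the whole algorithm may be changed.

### 1.1 Data Stream Models

A vector $A$ of length $D$ starts at zero, and an update $(i,I)$ adds the integer $I$ to $A[i]$. In the *strict-Turnstile* model $A\ge0$ at all times. CC needs this only at the time of the query. We assume $A\neq0$ at that time.

We consider two kinds of randomized algorithms.

- A **projection algorithm** learns $k$ inner products with an unknown real vector $A\geq 0$. Each direction may depend on the earlier answers.
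- A **streaming algorithm** reads the updates once and keeps a limited number of bits between them. Its transitions and output are arbitrary, and may depend on the time and on a read-only random string. The random string is not counted as memory.

### 1.2 Frequency Moments and Entropies

Let $F_{(\alpha)}=\sum_iA[i]^\alpha$, $\|A\|_\alpha=F_{(\alpha)}^{1/\alpha}$ and $\Delta=1-\alpha$. Throughout, $\alpha\ge0.5$, and the *target* $\theta(A)$ is one of

$$L_\alpha=\frac1\Delta\log F_{(\alpha)},\qquad H_\alpha=\frac1\Delta\log\frac{F_{(\alpha)}}{F_{(1)}^\alpha},\qquad H=-\sum_i\frac{A[i]}{F_{(1)}}\log\frac{A[i]}{F_{(1)}}.$$

The first two, for $\alpha\ne1$, are the frequency moment on a logarithmic scale and the Rényi entropy. The third, for $\alpha=1$, is Shannon entropy.

A *loss* is a lower semicontinuous $\ell:\mathbb R\to[0,\infty)$ with $\ell(0)=0$, non-increasing to the left of $0$ and non-decreasing to the right. We extend it to $\pm\infty$ by limits. The *risk* of an algorithm is the supremum of $E\,\ell(\hat\theta-\theta(A))$ over its inputs. For the target $L_\alpha$, the loss $(e^{\Delta u}-1)^2$ gives the normalized mean square error $E(\hat F/F_{(\alpha)}-1)^2$. The loss $1\{|e^{\Delta u}-1|>\epsilon\}$ gives the failure probability of a $(1\pm\epsilon)$-approximation.

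### 1.3 Previous Results

Li and Zhang [15] obtained an estimator for CC with asymptotic relative variance $(1+2\alpha)\Delta^2/k$. Clifford and Cosma [4] obtained variance $3/k$ for Shannon entropy.

For each fixed $\alpha\in(0,2]$ other than $1$, Kane, Nelson and Woodruff [12] showed that a $(1\pm\epsilon)$-approximation takes $\Theta(\epsilon^{-2})$ words, with unspecified constants depending on $\alpha$. Their lower bound for entropy loses a further factor $\log(1/\epsilon)$. Sharp constants are known for some Euclidean sketching problems, where rotation invariance is available [3, 6]. General reductions from streaming algorithms to linear sketches appear in [1, 10, 11, 16]. We know of no earlier determination of the leading constant in the Turnstile space complexity of a non-trivial frequency moment.

### 1.4 Our Contributions

Let $\chi_k^2$ be a chi-square variable with $k$ degrees of freedom, and put

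$$\rho_k(\ell)=\min_{a\in[-\infty,\infty]}E\,\ell\left(a-\log\chi^2_k\right),\qquad \rho_0(\ell):=\rho_1(\ell).$$

For $k\geq 1$, this is the minimax risk for the log-variance of a centered normal distribution, given $k$ samples.

**Theorem 1** *Fix a target, a loss, $k\ge1$ and $\rho<\rho_k(\ell)$. For all large $D$, every algorithm with $k$ adaptive projections has risk greater than $\rho$.*

The next theorem removes linearity. We call $\log_2N$ bits a *word*.

**Theorem 2** *Fix a target and a loss.*

*(a) Let $k\geq1$ and $\rho<\rho_k(\ell)$. There is $D_0$ such that, for each $\kappa<k+1$, all large $N$ and all $D\ge D_0$, every streaming algorithm with $\kappa\log_2N$ bits has risk greater than $\rho$. This holds over strict-Turnstile streams with $O(N^3)$ updates whose final vector has $\|A\|_\alpha\le N$.*

*(b) Suppose $\rho_k(\ell)\ge u-vk$ for all $k\ge0$, where $v>0$, and fix $\kappa,\eta>0$. For all large $D$ and $N$, every streaming algorithm with $\kappa\log_2N$ bits has risk at least $u-v\kappa-\eta$. This holds over strict-Turnstile streams with at most $N^\eta$ updates that satisfy $\|A\|_\alpha\le N$ at all times.*

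Stable projections attain the bounds at two values of $\alpha$.

**Theorem 3** *Let $\alpha\in\{0.5,2\}$.*

*(a) For every loss, $k$ and $D$, the power estimator on $k$ stable projections, with a suitable multiplier, has risk exactly $\rho_k(\ell)$ for $L_\alpha$. Thus $\rho_k(\ell)$ is the minimax risk as $D\to\infty$.*

*(b) Fix $0<\epsilon<1$ and let*

$$\delta_k=\min_{c>0}\Pr\left(\left|c\,(\chi_k^2)^{-\Delta}-1\right|>\epsilon\right).$$

*Suppose $k\ge2$, $\delta_k<\delta<\delta_{k-1}$, and $D\ge D_0(\epsilon,\delta)$. The least number of projections giving a $(1\pm\epsilon)$-approximation of $F_{(\alpha)}$ with failure probability at most $\delta$ is exactly $k$. If the final vector has $\|A\|_\alpha\le N$, the least memory of any streaming algorithm with this guarantee is $(k+o(1))\log_2N$ bits as $N\to\infty$.*

### 1.5 The Significance of the Results

For the normalized mean square error and $k>4\Delta$, minimizing a quadratic in the multiplier gives

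$$\rho_k=1-\frac{\Gamma^2(k/2-\Delta)}{\Gamma(k/2)\,\Gamma(k/2-2\Delta)}=\frac{2\Delta^2}{k}+O\left(\frac1{k^2}\right).$$

So the factor $\Delta^2$ that CC gains near $\alpha=1$ is the most that non-negativity can provide. At $\alpha=0.5$, the variance $F_{(0.5)}^2/(2k)$ found in [14] is optimal among all algorithms.

Fix $\delta$, let $z_\delta$ be the upper $\delta/2$ normal quantile, and let $\epsilon\to0$. Write sample sizes as $(V+o(1))z_\delta^2/\epsilon^2$. The values of $V$ compare as follows.

| Task | Lower bound | Stable projections |
|---|---|---|
| $F_{(0.5)}$, relative error $\epsilon$ | $1/2$ | $1/2$ |
| $F_{(\alpha)}$, $0.5<\alpha<1$, relative error $\epsilon$ | $2\Delta^2$ | $(1+2\alpha)\Delta^2$ |
| $H$, additive error $\epsilon$ | $2$ | $3$ |
| $F_{(2)}$, relative error $\epsilon$ | $2$ | $2$ |

The lower bounds apply to adaptive projections, and to words of memory in both settings of Theorem 2.

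Section 2 recalls CC. Sections 3, 4 and 5 prove the three theorems in turn, using four lemmas proved in the appendices.

## 2 Review of Compressed Counting

### 2.1 Stable Projections

CC stores $x_j=\sum_ir_{ij}A[i]$ for $j=1,\dots,k$, where the $r_{ij}$ are independent, maximally-skewed and $\alpha$-stable. For $\alpha\neq1$ and $A\ge0$, the ratios $x_j/\|A\|_\alpha$ are independent copies of $r_{11}$. With $g$ standard normal, one may take $r_{11}=1/g^2$ at $\alpha=0.5$ and $r_{11}=g$ at $\alpha=2$.

### 2.2 Power Estimators

The estimators of [14] are multiples of $(\sum_j|x_j|^{\lambda\alpha})^{1/\lambda}$. The best power is $\lambda=-2$ at $\alpha=0.5$ and $\lambda=1$ at $\alpha=2$.

For $\alpha<1$, the choice $\lambda=-1/\Delta$ gives an estimate of $L_\alpha$ whose error, multiplied by $\sqrt k$, converges to a centered normal law of variance $1+2\alpha$ [15]. The limiting construction at $\alpha=1$, with one more counter for $F_{(1)}$, does the same for $H$ with variance $3$ [4]. These error distributions do not depend on $A$.

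### 2.3 Efficiency of an Estimator Is Not Enough

The Cramér–Rao bound compares estimators that receive the same independent samples. A competing algorithm may use dependent, sparse or signed projections, may inspect them when decoding, or may be nonlinear.

For signed data and $\alpha=2$, a Gaussian input handles all projections at once, because any $k$ orthonormal projections of it have the same law. Non-negative inputs have no such symmetry. We show that all their projections can nevertheless be *simulated* from one common observation.

## 3 The Chi-Square Lower Bound

Let $Z$ have independent inverse Gaussian coordinates with mean $1$ and density

$$p_\sigma(w)=\sqrt{\frac{\sigma}{2\pi w^3}}\exp\left(-\frac{\sigma(w-1)^2}{2w}\right),\qquad w>0.$$

A function $\Psi$ on $(0,\infty)$ is *completely monotone* if $(-1)^m\Psi^{(m)}\ge0$ for all $m\geq0$. By Bernstein's theorem, these are the Laplace transforms of positive measures on $[0,\infty)$. The class is closed under products, and under mixtures and pointwise limits whenever these are finite. It is also closed under substitution of a positive function whose derivative is completely monotone [7, Ch. XIII].

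Our main technical result is the following.

**Lemma 1** *Let $M$ be a real matrix with $k$ linearly independent rows, and let $f^M_\sigma$ be the continuous density of $MZ$. For every $y\in\mathbb R^k$, the function $\sigma\mapsto\sigma^{-k/2}f^M_\sigma(y)$ is completely monotone.*

**Proof:** See Appendix A. □

When the rows of $M$ sum disjoint groups of coordinates, this function is a single exponential. That case is classical [5, 17]. For general $M$, the lemma yields a comparison of experiments in the sense of Blackwell [2].

**Lemma 2** *Fix a deterministic algorithm making $k\le D$ adaptive projections of $Z\in\mathbb R^D$. There is a Markov kernel, not depending on $\sigma$, that turns $\chi_k^2/\sigma$ into a vector distributed exactly as the $k$ answers.*

**Proof:** See Appendix B. □

When $\sigma$ is small and $D$ is large, every target is close to $\log\sigma$ plus a known constant. This gives our hard input.

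**Lemma 3** *Fix a target, a bounded Lipschitz loss, $k_0\geq1$ and $\eta>0$. There are $D$ and a random $Y\in(0,\infty)^D$ such that, for each $0\le k\le k_0$, every algorithm with $k$ adaptive projections has expected loss at least $\rho_k(\ell)-\eta$ on $Y$.*

**Proof:** See Appendix C. □

**Proof of Theorem 1:** The bounded Lipschitz losses

$$\ell_m(u)=\min\left\{m,\ \inf_v\,[\ell(v)+m|u-v|]\right\}$$

increase to $\ell$. The functions $a\mapsto E\ell_m(a-\log\chi_k^2)$ are continuous on the compact set $[-\infty,\infty]$ and increase with $m$. Hence the minimum defining $\rho_k(\ell)$ is attained, and

$$\rho_k(\ell_m)\uparrow\rho_k(\ell).\tag{1}$$

Choose $m$ with $\rho_k(\ell_m)>\rho$ and apply Lemma 3. For larger $D$, pad $Y$ with zeros. □

## 4 From Projections to Memory

To retain the constant, each projection must be charged a full word. As in Hosseini, Lovett and Yaroslavtsev [10], we feed the algorithm many random blocks and examine the Fourier transform of their sum, given the memory states. A direct count of lattice points then gives the exact rate.

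**Lemma 4** *Fix a target, a bounded Lipschitz loss and a random $Y\in(0,\infty)^D$. Let $\beta_k$ be the infimum of the expected loss on $Y$ over algorithms with $k$ non-adaptive projections. Fix an integer $J\ge1$ and $b,\eta>0$.*

*For every large integer $Q$ there is a random strict-Turnstile stream with $O(Q^3)$ updates, with entries at most $Q^{J+3}$ throughout and $O(Q^J)$ at the end, on which every algorithm with $b\log_2Q$ bits has expected loss at least*

$$\min\left\{\frac1J\sum_{j=1}^J\beta_{k_j}\ :\ k_j\in\{0,\dots,D\},\ \sum_jk_j\le b\right\}-\eta.$$

**Proof:** See Appendix D. □

**Proof of Theorem 2:** (a) By (1) and Lemma 3, choose $\ell_m$ and $Y$ with $\beta_k>\rho$. This fixes $D_0$. Apply Lemma 4 with $J=1$, $\kappa<b<k+1$ and $Q=\lfloor N/C\rfloor$, where $C$ is large enough that the final vector has $\|A\|_\alpha\le N$. For large $N$ we have $\kappa\log N\le b\log Q$, and the minimum in the lemma is at least $\beta_k$.

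(b) Choose $\ell_m$ and $Y$ with $\beta_k\ge u-vk-\eta/2$ for $k\le u/v$. For larger $k$ this inequality is automatic. Apply Lemma 4 with $Q=\lfloor N^{1/(J+4)}\rfloor$, $b=\kappa(J+5)$ and tolerance $\eta/4$. The expected loss is at least $u-v\kappa(1+5/J)-3\eta/4$. Taking $J$ and then $N$ large gives the stated risk, length and norm bounds. □

## 5 Optimal Algorithms at $\alpha=0.5$ and $\alpha=2$

**Proof of Theorem 3:** (a) At $\alpha=0.5$, the sum $\sum_j1/x_j$ is distributed as $\chi_k^2/F_{(0.5)}^2$. At $\alpha=2$, the sum $\sum_jx_j^2$ is distributed as $F_{(2)}\chi_k^2$. In both cases the law is that of $e^{-L_\alpha}\chi_k^2$. Estimate $L_\alpha$ by $a$ minus the logarithm of the sum. The error is distributed as $a-\log\chi_k^2$, so the best $a$ gives risk $\rho_k(\ell)$.

(b) The projection count follows from (a) and Theorem 1. The memory lower bound is Theorem 2(a) with $k-1$ in place of $k$.

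For the upper bound, round each $r_{ij}$ to the nearest multiple of $\gamma$. The root mean square change in $x_j$ is at most $\gamma\|A\|_\alpha$. At $\alpha=0.5$ this follows from $\|A\|_1\le\|A\|_{0.5}$. At $\alpha=2$ it holds because the rounding errors are independent and centered.

The vector $x/\|A\|_\alpha$ has a fixed density, and the set where the estimator succeeds has a boundary of measure zero. So a small $\gamma=\gamma(\epsilon,\delta)$ raises the failure probability by less than $(\delta-\delta_k)/2$.

In units of $\gamma$, the final counters are integers. They all have magnitude at most $C(\epsilon,\delta)N$, except with probability less than $(\delta-\delta_k)/2$. Storing them modulo an integer just above $2C(\epsilon,\delta)N$ takes $k\log_2N+O_{\epsilon,\delta}(1)$ bits, whatever the intermediate values. □

**The table in Section 1.5.** Let the loss be the indicator of leaving a closed interval of length $2\nu$ around zero, and put $G(t)=\Pr(|g|>\sqrt{t/2})$. Then

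$$\sup_{k\ge0}\left|\rho_k-G(k\nu^2)\right|\to0\qquad\text{as }\nu\to0.$$

For large $k$ this follows from the asymptotic normality of $\sqrt{k/2}\,\log(\chi_k^2/k)$. For bounded $k$ both terms tend to $1$. The function $G$ is convex and strictly decreasing, so its tangent lines, lowered by $o(1)$, may be used in Theorem 2(b). Each of our lower bounds therefore requires $(2-o(1))z_\delta^2/\nu^2$ projections or words. For relative error $\epsilon$ we have $\nu\sim\epsilon/|\Delta|$. The last column follows from Section 2.2 and Theorem 3.

## 6 Conclusions

On inverse Gaussian data, any $k$ linear projections reveal no more about the shape parameter than one scaled $\chi_k^2$ observation. It follows that CC with the optimal power is exactly minimax at $\alpha=0.5$, and that non-negativity does not help at $\alpha=2$. In both cases nonlinear algorithms cannot improve the leading constant of the memory.

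Some questions remain. For $0.5<\alpha\le1$, our lower constant $2$ and the known upper constant $1+2\alpha$ differ. We do not know whether independent skewed projections, with their best estimator, are exactly optimal there. We have also not quantified how large $D$ and $N$ must be for a given accuracy.

## A Proof of Lemma 1

We give each coordinate its own parameter and let these parameters diffuse until one reaches zero. This removes a column of $M$ and permits induction.

### A.1 Setup

For $s,c>0$ define

$$q_{s,c}(w)=\frac{c}{\sqrt{2\pi sw^3}}\exp\left(-\frac{c^2/w+w}{2s}\right)\quad(w>0),$$

and $q_{s,c}(w)=0$ for $w\le0$. This is a Schwartz function of $w$, depending smoothly on $(s,c)$, which justifies the differentiations and integrations by parts below.

The function $e^{c/s}q_{s,c}$ is the inverse Gaussian density with mean $c$ and variance $sc$. As a measure, $q_{s,c}$ therefore has mass at most $1$. Setting $q_{s,0}=\delta_0$ makes it weakly continuous in $s>0$, $c\ge0$. Also $p_\sigma=e^\sigma q_{1/\sigma,1}$.

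Let $M$ have columns $m_1,\dots,m_n$. Call $y$ *generic* if it lies in no proper subspace spanned by a set of columns. Generic points are dense, so it suffices to prove the lemma for them. Fix a generic $y$.

For $c\in(0,\infty)^n$, let $f(s,c)$ be the density at $y$ of the image of $\prod_iq_{s,c_i}(w_i)\,dw$ under $M$. It is a constant times the integral of this product over $\{Mw=y\}$. If $P=\{w>0:Mw=y\}$ is empty, then $f=0$. Otherwise put

$$\Phi(c,w)=\frac12\sum_i\left(\frac{c_i^2}{w_i}+w_i\right),\qquad\phi(c)=\inf_{w\in P}\Phi(c,w),$$

$$h(s,c)=s^{k/2}e^{\phi(c)/s}f(s,c).$$

Since $\Phi$ is jointly convex, $\phi$ is finite and convex on $\mathbb R^n$, hence continuous. Moreover $\phi(c)\ge\sum_i|c_i|$.

Let $\mathcal C$ be the class of functions of $s$ that are completely monotone in $\sigma=1/s$. It is closed under the shifts $s\mapsto s+t$, $t\ge0$, because $\sigma/(1+t\sigma)$ has a completely monotone derivative. We prove by induction on $n$ that

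$$h(\cdot,c)\in\mathcal C\quad\text{for every }c\in(0,\infty)^n.\tag{2}$$

This gives the lemma, since $\phi(\mathbf 1)\ge n$ and

$$\sigma^{-k/2}f_\sigma^M(y)=e^{-\sigma(\phi(\mathbf 1)-n)}\,h(1/\sigma,\mathbf 1).$$

If $n=k$, then $P$ is a point and $h$ does not depend on $s$. Assume from now on that $n>k$.

### A.2 Boundary Values and Growth

Call $B\subseteq\{1,\dots,n\}$ a *basis* if its columns form a basis of $\mathbb R^k$. For any set $B$, write $\Pi_B(c)=\prod_{i\in B}c_i$.

The point $y$ has positive distance from all proper subspaces spanned by columns. So there is $\eta>0$ such that every $w\ge0$ with $Mw=y$ satisfies $w_i>\eta$ for all $i$ in some basis. On this set of $w$ we may define the partition of unity

$$\pi_B(w)=\frac{\prod_{i\in B}(w_i-\eta)_+}{\sum_{B'}\prod_{i\in B'}(w_i-\eta)_+},$$

where $B$ and $B'$ range over bases. Solving $Mw=y$ for the coordinates in $B$ gives

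$$f(s,c)=\sum_B\frac1{|\det M_B|}\int\pi_B(w)\prod_{i\in B}q_{s,c_i}(w_i)\prod_{j\notin B}q_{s,c_j}(dw_j).\tag{3}$$

The integrand is taken to be zero if $w_i\le\eta$ for some $i\in B$. It is jointly continuous and at most $Cs^{-k/2}\Pi_B(c)$. Hence $f$ and $h$ extend continuously to $s>0$, $c\in[0,\infty)^n$, and

$$f(s,c)\le Cs^{-k/2}\sum_B\Pi_B(c).\tag{4}$$

Let $c$ be a boundary point with support $I$. Then (3) reduces to the same formula for the submatrix $M_I$. If $M_I$ has rank less than $k$, or its set $P_I$ is empty, then $h(\cdot,c)=0$. Otherwise $y$ is generic for $M_I$. Since $P_I\times\{0\}$ lies in the closure of $P$, we have $\phi(c)\le\phi_I(c_I)$. By induction,

$$h(s,c)=e^{-(\phi_I(c_I)-\phi(c))/s}\,h_I(s,c_I)$$

belongs to $\mathcal C$. Thus **$h(\cdot,c)\in\mathcal C$ at every boundary point.**

Next, $s^{(n-k)/2}h(s,c)$ is the integral of $e^{-(\Phi-\phi)/s}$ against a measure that does not depend on $s$. It is therefore non-decreasing in $s$. Comparing $s$ with $s+\phi(c)$, and using (4) at the latter value, gives

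$$h(s,c)\le C\left(1+\frac{\phi(c)}s\right)^{n}\sum_B\Pi_B(c).\tag{5}$$

### A.3 A Heat Equation

For $c>0$, the function $\Phi(c,\cdot)$ has a unique minimizer $z=z(c)$ in $P$. Its Hessian there is $\Sigma=\mathrm{diag}(c_i^2/z_i^3)$, so $z(c)$ is smooth. Write $\partial_i=\partial/\partial c_i$. We claim that

$$\partial_i\phi=\frac{c_i}{z_i},\qquad\sum_iz_i\,\partial_i^2\phi=k.\tag{6}$$

The first identity is the envelope theorem. For the second, let the columns of $K$ be a basis of $\ker M$. Differentiating $K^T\nabla_w\Phi(c,z)=0$ gives

$$\frac{\partial z}{\partial c}=K(K^T\Sigma K)^{-1}K^T\,\mathrm{diag}(c_i/z_i^2).$$

Consequently

$$\sum_iz_i\partial_i^2\phi=n-\sum_i\frac{c_i}{z_i}\partial_iz_i=n-\mathrm{tr}\left[K(K^T\Sigma K)^{-1}K^T\Sigma\right]=k.$$

Direct differentiation shows that the one-dimensional function $q=q_{s,c}(w)$ satisfies

$$\frac s2\partial_c^2q-\frac q{2s}=\partial_wq,\qquad s\partial_sq+c\partial_cq=-\partial_w(wq).$$

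Hence the product $\mathbf q=\prod_iq_{s,c_i}(w_i)$ satisfies

$$\frac s2\sum_iz_i\partial_i^2\mathbf q-\frac{\sum_iz_i}{2s}\mathbf q+s\partial_s\mathbf q+\sum_ic_i\partial_i\mathbf q=(z-w)\cdot\nabla_w\mathbf q-n\mathbf q.$$

Integrate over $\{Mw=y\}$. The field $z-w$ is tangent to this affine space and has divergence $-(n-k)$ on it. The right side therefore integrates to $-kf$, and

$$\frac s2\sum_iz_i\partial_i^2f+\sum_ic_i\partial_if+s\partial_sf+\left(k-\frac{\sum_iz_i}{2s}\right)f=0.$$

Substitute $f=s^{-k/2}e^{-\phi/s}h$. By (6), the terms in $\partial_ih$ cancel, and the coefficient of $h$ is

$$\frac1s\left(\phi-\frac12\sum_i\frac{c_i^2}{z_i}-\frac12\sum_iz_i\right)+\frac k2-\frac12\sum_iz_i\partial_i^2\phi=0.$$

We are left with

$$\partial_sh+\mathcal Lh=0,\qquad\mathcal L=\frac12\sum_iz_i(c)\,\partial_i^2.\tag{7}$$

The essential point is that $\mathcal L$ does not involve $s$.

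### A.4 The Diffusion

Fix a starting point $c>0$. Let $c(t)$ solve $dc_i=\sqrt{z_i(c)}\,dW_i$, with independent Brownian motions $W_i$. Let $\tau_m$ be its exit times from a compact exhaustion of the open orthant, and let $\tau=\lim_m\tau_m$.

Each coordinate is a positive local martingale on $[0,\tau)$ and so has a finite limit at $\tau$. If $\tau<\infty$, the limit $c(\tau)$ lies on the boundary. We show that

$$h(s,c)=E\left[h(s+\tau,c(\tau));\ \tau<\infty\right]\qquad\text{for every }s>0.\tag{8}$$

This proves (2). Indeed, the law of $(\tau,c(\tau))$ does not depend on $s$, the boundary values lie in $\mathcal C$, and $\mathcal C$ is closed under shifts and mixtures.

From here on, constants may depend on $s$ and the starting point, but not on $t$ or $m$.

*Moments.* For any set $B$ we have $\mathcal L\Pi_B=0$. By (6) and $\sum_ic_i^2/z_i\le2\phi$, for integers $p\ge1$,

$$\mathcal L(\Pi_B\phi^p)\le p\left(k/2+p-1+|B|\right)\Pi_B\phi^{p-1}.$$

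Itô's formula and induction on $p$ give

$$E\left[(\Pi_B\phi^p)(c(t\wedge\tau_m))\right]\le C_p(1+t)^p,\qquad p\geq0.\tag{9}$$

By Fatou's lemma, the same holds with $\tau$ in place of $\tau_m$.

*Stopping at a finite time.* By (7),

$$h(s,c)=E\,h(s+t\wedge\tau_m,\ c(t\wedge\tau_m)).$$

By (5), (9) and $c_i\le\phi$, the random variables on the right are bounded in $L^2$ for fixed $t$. Letting $m\to\infty$ gives

$$h(s,c)=E[h(s+\tau,c(\tau));\tau\le t]+E[h(s+t,c(t));\tau>t].\tag{10}$$

Put $e_B(t)=E[\Pi_B(c(t));\tau>t]$. By (5), (9) and the Cauchy–Schwarz inequality, the last term of (10) is at most $C\sum_B\sqrt{e_B(t)}$, the sum being over bases.

*The last term vanishes.* The minimizer satisfies $c_i^2/z_i^2=1+m_i\cdot\xi$ for some $\xi\in\mathbb R^k$. On some basis all $z_i>\eta$, and there $0\le c_i^2/z_i^2\le2\phi/\eta$. Thus $|\xi|\le C(1+\phi)$, and for every $j$,

$$z_j\ge\frac{c_j}{C\sqrt{1+\phi}}.$$

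Given a basis $B$, choose $j\notin B$, which is possible because $n>k$. Then

$$\mathcal L(\Pi_B\sqrt{c_j})=-\frac18\Pi_Bz_jc_j^{-3/2}\le-\frac{\Pi_B}{C\sqrt{c_j(1+\phi)}}.$$

Since $\Pi_B\sqrt{c_j}\ge0$, Itô's formula shows that

$$a_B(t)=E\left[\frac{\Pi_B}{\sqrt{c_j(1+\phi)}}(c(t));\ \tau>t\right]$$

is integrable over $t\ge0$. Two applications of Cauchy–Schwarz, followed by (9), give

$$e_B(t)^2\le a_B(t)\,\Big(E[\Pi_{B\cup\{j\}};\tau>t]\ E[\Pi_B(1+\phi);\tau>t]\Big)^{1/2}\le Ca_B(t)\sqrt{1+t}.$$

Therefore $\int_0^\infty(1+t)^{-1/2}\sum_Be_B(t)^2\,dt<\infty$. All the $e_B(t)$ must then tend to zero along a common sequence $t\to\infty$. Along that sequence, (10) yields (8). □

## B Proof of Lemma 2

We may assume that the directions are orthonormal. To arrange this, apply Gram–Schmidt and replace redundant directions by new ones. The original answers are functions of the new answers.

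Let $M(y)$ be the matrix of directions used when the answers are $y$. Its row $j$ depends only on $y_1,\dots,y_{j-1}$. Apply Fubini's theorem one direction at a time. It shows that the density of the answers at $y$ is the integral of $\prod_ip_\sigma(w_i)$ over $\{w:M(y)w=y\}$. This integral is $f_\sigma^{M(y)}(y)$. By Lemma 1,

$$f_\sigma^{M(y)}(y)=\sigma^{k/2}\int e^{-\sigma u/2}\,\mu_y(du)$$

for a positive measure $\mu_y$. The Laplace inversion formula shows that $\mu_y$ is measurable in $y$.

The left side integrates to $1$ for every $\sigma$. By uniqueness of Laplace transforms, the $u$-marginal of $\mu_y(du)\,dy$ is

$$\frac{u^{k/2-1}\,du}{2^{k/2}\,\Gamma(k/2)}.$$

Disintegrate $\mu_y(du)\,dy$ over this marginal to obtain a Markov kernel $\mathcal K(u,dy)$. Multiplying the marginal by $\sigma^{k/2}e^{-\sigma u/2}$ gives the law of $\chi_k^2/\sigma$. So $\mathcal K$ is the required kernel. □

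## C Proof of Lemma 3

Let $\vartheta$ be uniform on $[-T,T]$. Given $\vartheta$, let $Y$ have independent coordinates with density $p_\sigma$, where $\sigma=\sigma_0e^\vartheta$. We choose $T$, $\sigma_0$ and $D\geq k_0$ in that order. The case $k=0$ follows from $k=1$.

*Estimating $\vartheta$.* We use the classical argument for location families [8]. Put $\xi=\log\chi_k^2$. By Lemma 2, an estimate from $k$ projections can be simulated from $o=\vartheta-\xi$. Fix the auxiliary randomness, so that the estimate is a function $d(o)$. For $T_0<T$, its expected loss is

$$\frac1{2T}\int E\left[\ell(d(o)-o-\xi);\ |o+\xi|\le T\right]do\ \ge\ \left(1-\frac{T_0}T\right)\Big(\rho_k(\ell)-\|\ell\|_\infty\Pr(|\xi|>T_0)\Big).$$

Here we restricted the integral to $|o|\le T-T_0$. Choose $T_0$ and $T$ so that the right side exceeds $\rho_k(\ell)-\eta/2$ for all $1\le k\le k_0$. This choice does not depend on $\sigma_0$ or $D$.

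*The target is close to $\vartheta$.* Let $m(\sigma)=\Delta^{-1}\log EZ_1^\alpha$ if $\alpha\ne1$, and $m(\sigma)=-EZ_1\log Z_1$ if $\alpha=1$. By the law of large numbers, $\theta(Y)-d_D\to m(\sigma)$ as $D\to\infty$. Here $d_D=\Delta^{-1}\log D$ for $L_\alpha$, and $d_D=\log D$ for the entropies.

The substitution $v=\sigma w$ gives

$$EZ_1^\alpha=\sigma^{\Delta}\,\frac{e^\sigma}{\sqrt{2\pi}}\int_0^\infty v^{\alpha-3/2}e^{-v/2-\sigma^2/(2v)}\,dv,$$

$$-EZ_1\log Z_1=\log\sigma-\frac{e^\sigma}{\sqrt{2\pi}}\int_0^\infty\frac{\log v}{\sqrt v}\,e^{-v/2-\sigma^2/(2v)}\,dv.$$

As $\sigma\to0$, the first integral has a finite positive limit if $\alpha>0.5$, and is asymptotic to $2\log(1/\sigma)$ if $\alpha=0.5$. The second has a finite limit. In every case,

$$m(\sigma_0e^\vartheta)-m(\sigma_0)\to\vartheta\qquad\text{as }\sigma_0\to0.$$

Taking $\sigma_0$ small and then $D$ large makes $\theta(Y)-d_D-m(\sigma_0)-\vartheta$ arbitrarily small in probability. Since $\ell$ is bounded and Lipschitz, we can make the resulting change in expected loss less than $\eta/2$, uniformly over estimators. □

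## D Proof of Lemma 4

We may assume $\ell\le1$. It suffices to prove the bound with $O(\eta)$ in place of $\eta$, with a constant depending only on $\ell$. Other constants, and all $o(1)$ terms as $Q\to\infty$, are uniform over algorithms.

### D.1 The Stream

Let $X$ be a random vector independent of $Y$, with a Schwartz density whose Fourier transform vanishes outside a ball of radius $\Lambda$. Such a density is obtained by squaring a real Schwartz function with compactly supported transform.

Scale $X$ down, which enlarges $\Lambda$. We can then choose $C_0$ and a compact $\mathcal X\subset(0,\infty)^D$ such that, with probability at least $1-\eta$,

$$|Y|\le C_0,\qquad Y+X\in\mathcal X,\qquad|\theta(Y+X)-\theta(Y)|\le\eta.\tag{11}$$

The stream begins with $Q^3$ blocks. Block $t$ inserts an independent uniform vector $U_t\in\{0,\dots,Q^J-1\}^D$, one coordinate at a time. Let $W=\sum_tU_t$. Choose $j$ uniformly from $\{1,\dots,J\}$ and put

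$$A=\lceil Q^j(Y+X)\rceil.$$

A last block adds $A-W$. If $Y+X\notin\mathcal X$, use $A=\mathbf 1$ instead. The stream has the stated length and bounds.

In the analysis we ignore this last substitution and extend the algorithm arbitrarily to illegal last blocks. This costs $O(\eta)$. The target is continuous on the open orthant and satisfies $\theta(aY)=\theta(Y)+\gamma\log a$, with $\gamma=\alpha/\Delta$ or $\gamma=0$. So on (11), for large $Q$,

$$|\theta(A)-\gamma\log Q^j-\theta(Y)|\le2\eta.\tag{12}$$

Fix the algorithm's random string. Condition on the *transcript*, meaning its states after each of the first $Q^3$ blocks. The $U_t$ remain independent, and $U_t$ is uniform on the set $E_t$ of blocks causing the observed transition. Given $j$, the output is a function of $A-W$. Since $W$ is integral, the output is a function of

$$Y+\Xi_j,\qquad\text{where }\Xi_j=X-W/Q^j.$$

### D.2 Each Transcript Acts as a Projection

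Let $\widehat W$ and $\widehat U_t$ denote the conditional characteristic functions. Fix a Schwartz function $\psi$ on $\mathbb R$ with $\hat\psi=1$ on $[-1,1]$. Put

$$\omega=\frac{\eta}{C_0\|\psi'\|_1},\qquad\varepsilon_Q=Q^{-(J+3)D-1},\qquad\Omega_j=\{\zeta:|\zeta|\le\Lambda,\ |\widehat W(\zeta/Q^j)|\ge\varepsilon_Q\}.$$

Choose $\zeta_{j,1},\zeta_{j,2},\dots\in\Omega_j$, each at distance more than $\omega$ from the span of its predecessors, until this is impossible. Let $V_j$ be their span and $k_j$ its dimension. All of $\Omega_j$ lies within $\omega$ of $V_j$.

Let $p$ be the density of $\Xi_j$. For a unit vector $e\perp V_j$, define

$$p_e(y)=\int p(y-te)\,\omega\psi(\omega t)\,dt.$$

The Fourier transform of $p-p_e$ is $\hat p(\zeta)\,(1-\hat\psi(\zeta\cdot e/\omega))$. It vanishes on $\Omega_j$ and for $|\zeta|>\Lambda$, and is $O(\varepsilon_Q)$ elsewhere. Hence $\|p-p_e\|_\infty=O(\varepsilon_Q)$.

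Since $|W|/Q^j=O(Q^{J+2})$, both $p$ and $|p_e|$ have integral $o(1)$ outside the ball of radius $Q^{J+3}$. It follows that $\|p-p_e\|_1=o(1)$. For $|t|\le C_0$ we obtain

$$\|p-p(\cdot-te)\|_1\le|t|\,\omega\|\psi'\|_1+o(1)\le\eta+o(1).$$

Thus, given any $Y$ with $|Y|\le C_0$, replacing $Y+\Xi_j$ by $\mathrm{proj}_{V_j}Y+\Xi_j$ changes the law of the output by at most $\eta+o(1)$ in total variation. After the replacement, the output is a randomized function of $k_j$ fixed projections of $Y$. By (12), the expected loss given the transcript and $j$ is at least

$$\beta_{k_j}-O(\eta).\tag{13}$$

### D.3 Counting the Projections

For each selected frequency $\xi=\zeta_{j,m}/Q^j$,

$$\sum_t\left(1-|\widehat U_t(\xi)|\right)\le\log(1/\varepsilon_Q)=O(\log Q).$$

There are at most $DJ$ such frequencies. So all but $O(Q^2\log Q)$ blocks satisfy $1-|\widehat U_t(\xi)|\le Q^{-2}$ for every selected $\xi$.

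Fix such a block, and let $a_\xi=\arg\widehat U_t(\xi)$. Then $E[1-\cos(\xi\cdot U_t-a_\xi)]\le Q^{-2}$. By Markov's inequality, at least half of the points $u\in E_t$ satisfy

$$\mathrm{dist}(\xi\cdot u-a_\xi,\ 2\pi\mathbb Z)\le C/Q\quad\text{for all selected }\xi.\tag{14}$$

To count these points, subdivide $[0,Q^J)^D$ repeatedly into $Q^D$ equal cubes. Consider a cube of side $Q^j$ and rescale it to a unit cube. On each child, the forms $\zeta_{j,m}\cdot y$ vary by $O(1/Q)$. On the whole cube they vary by $O(1)$. So every child containing a solution of (14) lies in a region where each of these $k_j$ forms is confined to $O(1)$ intervals of length $O(1/Q)$.

Each $\zeta_{j,m}$ is at distance more than $\omega$ from the span of its predecessors. The region therefore has volume $O(Q^{-k_j})$, and $O(Q^{D-k_j})$ children survive. Multiplying over the $J$ levels gives

$$|E_t|\le C\,Q^{JD-\sum_jk_j}.\tag{15}$$

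Now remove the conditioning. Given the state before block $t$, the next state partitions the $Q^{JD}$ possible blocks into at most $Q^b$ classes. Hence

$$\Pr\left(|E_t|<Q^{JD-b}/\log Q\right)\le1/\log Q.$$

With probability at least $1-2/\log Q$, at least half of the $Q^3$ blocks therefore have $|E_t|\ge Q^{JD-b}/\log Q$. For large $Q$, one of them also satisfies (15). This gives $\sum_jk_j\le b+o(1)$. Since $b$ is fixed and the sum is an integer, $\sum_jk_j\le b$ for large $Q$.

Averaging (13) over $j$, the transcript and the random string proves the lemma. □
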